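# When Is Context-Aware Local Polynomial Regression Minimax on a Network? Bonds and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Context-Aware Local Polynomial Regression (GC-LPR) fits a polynomial in Euclidean features and lets a separate context, such as a graph, set the weights. We determine the graph families on which this method can be uniformly minimax. In our model the features are a function of position on a known network, and the local polynomial changes along the edges at a rate confined to known symmetric convex sets. The degree $p\ge1$ and the feature dimension are fixed, the errors are Gaussian, and the risk is in-sample squared error in the worst case over designs.

GC-LPR with the best response-independent nonnegative kernel is minimax up to a constant, uniformly over all such models on a family of graphs, if and only if the family has bounded *bonds* (minimal edge cuts). The best linear smoother has this property if and only if the family has bounded treewidth. On ladders, wheels, grids and complete graphs, the best kernel loses a worst-case factor of the order of the number of edges. Kernels that decrease with shortest-path distance can lose a factor of order $n$ even on a tree.

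## 1. Introduction

Local Polynomial Regression (LPR) owes much of its standing to minimax theory: on regular Euclidean domains, no estimator improves on its rate (Stone, 1982; Fan, 1993). Shulman (2026) proposed GC-LPR to carry the method to data on networks. The polynomial is fitted in Euclidean coordinates $Z$, and a context kernel decides which observations are relevant. One motivation is folded geometry, where two points have nearly equal coordinates but are far apart along the network.

The theory in that work holds the context bandwidth fixed and concerns a context-averaged target. It leaves open whether GC-LPR can estimate the regression function itself as well as any other method, and which kernel it should use to do so.

We show that, in the worst case over edge lengths, features and smoothness constraints, the answer is decided by the cuts of the graph. Split the vertices into two connected parts, and let $\beta$ be the largest possible number of edges between them. For fixed degree $p\ge1$ and dimension $d$, the best nonnegative kernel exceeds the minimax risk by a worst-case factor between $c\beta$ and $C^\beta\beta!$. Uniform optimality therefore holds exactly when $\beta$ is bounded. The upper bound is attained by a categorical kernel built from a spanning tree.

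When $\beta$ is large, the regressors have to change as well as the weights. On a graph of treewidth $w$, local fits with $O(w)$ suitable regressors lose at most a factor $O(w)$. If treewidth is unbounded, no linear smoother is uniformly optimal.

These results are nonasymptotic. They compare in-sample Gaussian risks, each maximized over designs, and the weights may not depend on the responses. The lower bounds use specially constructed features and edge lengths. Sections 2 and 3 define the model and the estimators, Section 4 discusses earlier work, Section 5 states the results, and Section 6 applies them.

## 2. Background and Notation

Fix $p,d\ge1$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$, let $M=\dim\mathcal P$, and let $r_p$ be the vector of monomials. The constants $c,C>0$ depend only on $p$ and $d$, and may change between occurrences.

### 2.1 Generalized Context-Aware LPR

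A predictor $x$ has fitting coordinates $z=\psi_0(x)\in\mathbb R^d$. Given nonnegative weights $W(x,X_j)$, GC-LPR returns

$$
\hat m(x)=e_1^\top S(x)^{+}\sum_j W(x,X_j)\,r_p(Z_j-z)\,Y_j ,
$$

where $S(x)=\sum_j W(x,X_j)\,r_p(Z_j-z)r_p(Z_j-z)^\top$ and $+$ denotes the Moore–Penrose inverse. We allow any nonnegative $W$ that does not depend on the responses. This covers all compound predictor kernels, with fixed or nearest-neighbor bandwidths. Every such estimator has the form

$$
\hat m(x)=\sum_j W(x,X_j)\,q_x(Z_j)\,Y_j,\qquad q_x\in\mathcal P. \tag{1}
$$

### 2.2 Graph Parameters

Throughout, $G$ is a finite connected graph with at least one edge and no loops. Parallel edges are allowed.

- A *bond* is the set of edges between the two parts of a partition of the vertices into two connected sets. The largest size of a bond is $\beta(G)$.
- A *block* is a maximal connected subgraph without a cut vertex of its own. The largest value of $|E(Q)|-|V(Q)|+1$ over blocks $Q$ is $b(G)$.
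- A *tree decomposition* assigns a bag of vertices to each node of a tree. Each edge must lie in a bag, and the bags containing a given vertex must form a subtree. The treewidth $\operatorname{tw}(G)$ is the least possible maximum bag size, minus one.

An *elimination scheme* of type $(s_1,\dots,s_r)$, with $s_j\ge1$, is a sequence of connected spanning subgraphs $G=G_0\supset\dots\supset G_r=T$ that ends in a tree. Here $G_j$ is obtained by deleting at most $s_j$ edges from each block of $G_{j-1}$.

## 3. Context-Aware LPR on Networks

### 3.1 Modeling Convention: A Polynomial at Each Context

A *model on $G$* consists of four ingredients:

1. positive edge lengths, which turn $G$ into a network $\mathcal X$ with shortest-path distance $\rho$;
2. a continuous chart $\psi_0:\mathcal X\to\mathbb R^d$;
3. a nonempty set $\mathcal S\subset\mathcal X$ of *sites*, where observations may be taken;
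4. a nonempty convex set $B(x)=-B(x)\subset\mathcal P$ for each $x\in\mathcal X$.

A continuous field $x\mapsto P_x\in\mathcal P$ is *admissible* if it is absolutely continuous on each edge and its derivative satisfies $\dot P_x\in B(x)$ almost everywhere. The regression class is

$$
\mathcal F=\{\,m:\ m(x)=P_x(\psi_0(x))\text{ for an admissible field } P\,\}.
$$

Thus $P_x$ is the local relation between features and response at the context $x$.

Taking $B(x)$ to be a fixed ball gives a varying coefficient model with Lipschitz coefficients. Taking $\mathcal S=V(G)$ gives node data. Several feature vectors can share a node through pendant edges with $B=\{0\}$, which changes none of the three graph parameters.

**Example (the Taylor model).** Let $\mathcal S=\mathcal X$, let $\psi_0$ be piecewise linear with unit speed, and put

$$
B(x)=\{\,Q(\cdot-\psi_0(x)):\ Q\text{ homogeneous of degree }p,\ |Q(z)|\le|z|^p\,\}.
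$$

The derivatives $\nabla^jP_x(\psi_0(x))$ with $j<p$ then obey the chain rule along each edge, and the $p$th derivative is Lipschitz in $\rho$. The class contains $g\circ\psi_0$ whenever $\|\nabla^{p+1}g\|\le p!$. This is the usual smoothness assumption of LPR, imposed only along the network. All our lower bounds hold within this example.

### 3.2 Estimator

Call a finite set of sites *$\delta$-flat* if every $m\in\mathcal F$ is uniformly within $\delta$ of some $q\circ\psi_0$, $q\in\mathcal P$, on that set. By Helly's theorem in $\mathcal P$, it suffices to check subsets of at most $M+1$ points.

Subdivide $G$ so that the design points are vertices. An elimination scheme carries over with the same type, by deleting one piece of each deleted edge. Root its final tree $T$. For a set $A$ of design points, let $T_A$ be the smallest subtree containing $A$. Its *top* is its vertex nearest the root. Starting from the forest $T$, repeat the following step as long as possible.

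> Among the sets $A$ of at most $M+1$ design points that lie in one component of the current forest and are not $\delta$-flat, select one whose top is deepest. Delete the edges of $T_A$ incident to that top.

The *tree kernel* is $W(x,u)=\mathbf 1\{x\text{ and }u\text{ lie in the same final component}\}$. It is a categorical context kernel with one tuning parameter $\delta$.

### 3.3 An Enriched Extension

We also consider estimators that partition the design points into cells and use least squares in each cell, with a list of regressors that may differ from $r_p(Z)$. We call these *enriched local fits*. The cells and regressors depend only on the model and the design. Appendix A.4 constructs them from a tree decomposition.

## 4. Related Work

### 4.1 Product Kernels and Varying Coefficient Models

Product kernels for mixed data were developed by Racine and Li (2004), and Schafgans and Zinde-Walsh (2026) study kernel regression on product metric spaces. Varying coefficient models (Hastie and Tibshirani, 1993) include geographically weighted regression (Brunsdon et al., 1996), which has been used with road distances (Lu et al., 2014). This literature studies given families of weights. Our question concerns the best of all nonnegative weights.

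### 4.2 Minimax Estimation on Graphs and Irregular Domains

Kirichenko and van Zanten (2018) and Green et al. (2021) obtain minimax rates under spectral or sampling assumptions that give the graph a dimension. Padilla et al. (2018) use spanning trees for total variation denoising. Linear estimators are known to be suboptimal on $\ell_1$ balls (Donoho et al., 1990) and on total variation classes (Sadhanala et al., 2016), and we use the first of these facts.

Bertin and Klutchnikoff (2026) show that domain geometry can defeat scalar bandwidths in density estimation. Zobin (1998, 1999) showed that path distance governs the extension of functions with bounded higher derivatives on finitely connected planar domains, but need not do so on infinitely connected ones. His work is the closest precedent we know for the role of cycles here.

### 4.3 Graph Structure

Elimination schemes are a variant of the deletion depth of a matroid (Ding et al., 1995; DeVos et al., 2020). The packing argument on tree decompositions follows Robertson and Seymour (1986), with the closure step used by Fomin et al. (2012). The hinge relations in our examples are the smoothing-cofactor relations of spline theory, which also appear in rigidity theory (Billera, 1988; Whiteley, 1996). To our knowledge, the characterizations of statistical optimality by bonds and by treewidth are new.

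## 5. Theoretical Properties

### 5.1 Assumptions

**Assumption 1 (Observations).** For a design $X_1,\dots,X_n\in\mathcal S$, with repetitions allowed, we observe $Y_i=m(X_i)+\varepsilon_i$. Here $m\in\mathcal F$ and the errors are independent $N(0,\sigma^2)$, with $\sigma>0$.

**Assumption 2 (Known geometry).** Estimators may depend on the model, the design and $\sigma$.

The minimax risk is

$$
R_n^*=\sup_{X_1,\dots,X_n\in\mathcal S}\ \inf_{\hat m}\ \sup_{m\in\mathcal F}\ \frac1n\sum_{i=1}^n\mathbb E\big(\hat m(X_i)-m(X_i)\big)^2 .
$$

Define $R_n^{\rm ker}$ by restricting the infimum to GC-LPR, and $R_n^{\rm lin}$ by restricting it to estimators linear in $Y$. The *inefficiencies* of $G$ are

$$
\Pi_{\rm ker}(G)=\sup\frac{R_n^{\rm ker}}{R_n^*},\qquad \Pi_{\rm lin}(G)=\sup\frac{R_n^{\rm lin}}{R_n^*},
$$

where the suprema run over $n$, $\sigma$ and all models on $G$. Clearly $1\le\Pi_{\rm lin}\le\Pi_{\rm ker}$.

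### 5.2 Cells and Independent Perturbations

**Lemma 1 (Elimination schemes).** Write $\beta=\beta(G)$. The graph $G$ has a scheme of type $(\max\{1,b(G)\})$ and a scheme of type $(\beta-1,\beta-2,\dots,1)$.

*Proof.* Any spanning tree gives the first scheme. For the second we use a theorem of Seymour (see Ding et al., 1995; DeVos et al., 2020): after a longest circuit of a connected matroid is contracted, every circuit is strictly shorter than it was. Apply this to the bond matroid of a block with at least two edges. It says that deleting a largest bond leaves two connected graphs whose bonds are all smaller.

In each such block, delete all but one edge of a largest bond. The graph stays connected, the retained edges become bridges, and $\beta$ decreases. Repeat until $\beta=1$, at which point the graph is a tree. ∎

A *$\delta$-system of size $k$* consists of functions $m_1,\dots,m_k$ on a finite set of sites, and functionals $\lambda_1,\dots,\lambda_k$, with the following properties:

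- $\sum_j\theta_jm_j$ is the restriction of a member of $\mathcal F$ for every $\theta\in[-1,1]^k$;
- each $\lambda_i$ combines values at no more than $M+1$ sites, with absolute coefficients summing to at most one;
- $\lambda_i(m_j)=\delta\,\mathbf 1\{i=j\}$.

**Lemma 2 (Systems force risk).** There is $\delta_n>0$ with $\delta_n^2\le CR_n^*$ such that the size $k$ of any $\delta_n$-system satisfies $\sigma^2\min(k+1,n)/n\le CR_n^*$.

Proof in Appendix A.2. The next lemma is the main step of the upper bound. Each selected set is non-flat because of some function in $\mathcal F$, but cycles can couple these functions. The lemma limits that coupling.

**Lemma 3 (Decoupling).** Suppose that the tree kernel, built from a scheme of type $(s_1,\dots,s_r)$, makes $N$ selections at tolerance $\delta$. Then there is a $(C^{-r}\delta)$-system of size at least $N/(C^rs_1\cdots s_r)$.

Proof in Appendix A.3.

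### 5.3 Minimax Optimality

**Theorem 1 (Context kernels and bonds).** Under Assumptions 1 and 2, write $\beta=\beta(G)$.

**(a)** For every model, design and scheme of type $(s_1,\dots,s_r)$, the tree kernel with a suitable $\delta$ has risk at most $C^{r+1}s_1\cdots s_r\,R_n^*$ over $\mathcal F$.

**(b)** For every $n\ge\beta$ there is a Taylor model on $G$ with $R_n^{\rm ker}\ge c\beta R_n^*$. This remains true if the fit may use polynomials of any degree.

Consequently,

$$
c\,\beta\ \le\ \Pi_{\rm ker}(G)\ \le\ \min\{\,C(1+b(G)),\ C^{\beta}\beta!\,\}. \tag{2}
$$

**(c)** If $p\ge3$, then for every $k\ge1$ there is a graph with $\beta\le2k+2$ and $\Pi_{\rm ker}\ge c\,2^k$.

Proof in Appendices A.3 and A.6. By part (c), an upper bound in terms of $\beta$ alone must be at least exponential when $p\ge3$.

**Theorem 2 (Linear smoothers and treewidth).** Under Assumptions 1 and 2, write $w=\operatorname{tw}(G)$.

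**(a)** For every model and design, an enriched local fit with at most $2M(w+2)$ regressors per cell has risk at most $CwR_n^*$ over $\mathcal F$.

**(b)** For some $n$ there is a Taylor model on $G$ with $R_n^{\rm lin}\ge c(\log 2w)^{1/3}R_n^*$.

**(c)** For every power of two $h\ge2$ there is a graph with treewidth at most $2h+2$ and $\Pi_{\rm lin}\ge c\sqrt{h/\log h}$.

Proof in Appendices A.4 and A.7. The two theorems give the classification.

**Corollary 1 (Uniform optimality).** For fixed $p,d\ge1$ and any family $\mathcal G$ of graphs,

$$
\sup_{\mathcal G}\Pi_{\rm ker}<\infty\iff\sup_{\mathcal G}\beta<\infty,
\qquad
\sup_{\mathcal G}\Pi_{\rm lin}<\infty\iff\sup_{\mathcal G}\operatorname{tw}<\infty .
$$

Both equivalences also hold if only Taylor models are considered.

The choice of kernel matters even when $\beta=1$.

**Proposition 1 (Shortest-path kernels).** For every even $n$ there are a Taylor model on a star with $R_n^*\le C\sigma^2/n$ and a design with the following property. GC-LPR with weights $K_0(\psi_0(x),\psi_0(u))\,K_1(\rho(x,u))$ has maximal risk at least $\sigma^2/8$ whenever $K_0,K_1\ge0$ and $K_1$ is nonincreasing. Both factors may be chosen separately for each query.

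Proof in Appendix A.6.

## 6. Applications to Graph Families

When $\beta(G)$ and $1+b(G)$ have the same order, (2) determines the inefficiency up to a constant.

| Graph | Order of $\Pi_{\rm ker}$ | Order of $\Pi_{\rm lin}$ |
|---|---|---|
| Tree, or any graph whose cycles are edge-disjoint | $1$ | $1$ |
| Ladder with $k$ rungs | $k$ | $1$ |
| Wheel with $k$ spokes | $k$ | $1$ |
| $k\times k$ grid | $k^2$ | unbounded, at most $k$ |
| Complete graph on $k$ vertices | $k^2$ | unbounded, at most $k$ |

The rungs of a ladder form a bond, as do the spokes of a wheel. A bond of order $k^2$ comes from two interlocking combs in the grid, and from a balanced split in the complete graph.

The first two rows show that the number of cycles does not decide the matter. A network may have arbitrarily many separate rings and still admit an optimal kernel. Two parallel roads with many cross streets need not admit one, although a bounded number of regressors per cell restores optimality there.

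## 7. Conclusion

In the network model studied here, separating the weights from the fitting coordinates gives uniform minimax optimality exactly on graph families with bounded bonds. Changing the local regressors extends this to bounded treewidth, and no linear method extends it further.

We have not determined the order of either inefficiency for every individual graph. The lower bounds also do not cover weights that depend on the responses, such as the robustness factor of Shulman (2026) or bandwidths selected by cross-validation.

## Appendix A. Proofs

### A.1 Notation and Setup

For the upper bounds, fix a design and let $H$ be the subdivision of $G$ at the design points. Orient its edges arbitrarily. For an edge $e$, let $B_e$ be the set of integrals $\int_e\dot P$ with $\dot P_x\in B(x)$ almost everywhere. This set is convex and symmetric.

A family $(P_v)_{v\in V(H)}$ extends to an admissible field exactly when $P_v-P_u\in B_{uv}$ on every edge. We call $\omega=(P_v-P_u)_{uv}$ its *gradient*. A family $(\omega_e)$ is a gradient exactly when its signed sum around every cycle vanishes. Each cycle lies in one block, so admissible gradients can be chosen independently on different blocks.

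Suppose that a linear space of dimension $D$ approximates every $m\in\mathcal F$ to within $\delta$ at the design points. Least squares on that space is an orthogonal projection, so its risk is at most

$$
\delta^2+\sigma^2\min(D,n)/n. \tag{3}
$$

### A.2 Proof of Lemma 2 (Systems force risk)

All constants belong to $\mathcal F$, so $\sigma^2/n\le R_n^*\le\sigma^2$. We claim that a $\delta$-system of size $k$ gives

$$
R_n^*\ge c_0\min\{\delta^2,\ \sigma^2\min(k,n)/n\}, \tag{4}
$$

where $c_0>0$ depends only on $M$. The lemma then follows with $\delta_n^2=2R_n^*/c_0$.

For $n\le M$, (4) is immediate. Otherwise we may pass to a subsystem and assume $k\le n/(M+1)$. For each $\lambda_i$, place $u=\lfloor n/((M+1)k)\rfloor$ separate observations at each of its sites. Place the remaining observations at any of these sites.

Let $\mathbf D=(m_j(X_i))_{i,j}$. The function $\sum_j\theta_jm_j$ has absolute value at least $\delta|\theta_i|$ at some site of $\lambda_i$. Hence $\mathbf D^\top\mathbf D\succeq u\delta^2I$.

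Projecting an estimator onto the range of $\mathbf D$ does not increase its loss, so we may write it as $\mathbf D\hat\theta$. Give $\theta$ the prior density $\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^k$, whose Fisher information is $\pi^2I$. The multivariate van Trees inequality (Gill and Levit, 1995) gives

$$
\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\mathbf D^\top\mathbf D/\sigma^2+\pi^2I)^{-1}.
$$

Multiplying by $\mathbf D^\top\mathbf D/n$ and taking traces yields

$$
R_n^*\ge\frac kn\Big(\frac1{\sigma^2}+\frac{\pi^2}{u\delta^2}\Big)^{-1}.
$$

Since $u\ge n/(2(M+1)k)$, this proves (4). ∎

### A.3 Proof of Lemma 3 (Decoupling) and Theorem 1(a)

**From selected sets to functionals.** The selected subtrees are edge-disjoint. Indeed, suppose that $A'$ is selected after $A$ and that $T_{A'}$ shares an edge with $T_A$. The top of $T_{A'}$ is no deeper than that of $T_A$. So $T_{A'}$ contains the path from the shared edge to the top of $T_A$. This path includes a deleted edge, which is a contradiction.

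Let $A$ be a selected set. By duality between $\ell_1$ and $\ell_\infty$, there are coefficients $(\lambda_v)_{v\in A}$ with $\sum|\lambda_v|\le1$ that annihilate polynomials and satisfy $\lambda(m)>\delta$ for some $m\in\mathcal F$. If $o$ is the top of $T_A$, then

$$
\lambda(m)=\sum_{v\in A}\lambda_v\,(P_v-P_o)(\psi_0(v)).
$$

This is a linear function of the gradient on $T_A$, and $T_A$ has maximum degree at most $M+1$.

Call a linear functional of $(\omega_e)$ a *probe* if it depends only on the edges of a specified subtree of $T$ with maximum degree at most $M+1$. Put $a=4(M+1)$ and $C_1=16a(M+1)$. Lemma 3 follows from the next claim, on integrating the gradients from the root.

**Claim.** Let a connected graph have a scheme of type $(s_1,\dots,s_r)$ ending in $T$. Consider $N$ probes with edge-disjoint subtrees, each exceeding $\delta$ on some admissible gradient. Then there are at least $N/\prod_j(C_1s_j)$ of these probes $\lambda_i$, and corresponding gradients $\omega^i$, such that

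$$
\lambda_i(\omega^j)=(a+1)^{-r}\delta\,\mathbf 1\{i=j\},\qquad \sum_j\theta_j\omega^j\text{ is admissible whenever }\|\theta\|_\infty\le1 .
$$

We use induction on $r$. If $r=0$, the graph is a tree. Restrict each probe's gradient to its own subtree and rescale. Now let $r\ge1$.

*Step 1: few blocks are shared.* A probe *meets* a block if its subtree has an edge in that block. A block is *shared* if at least two probes meet it.

Root $T$ anywhere. For a block $Q$, the intersection $T\cap Q$ is a subtree, with top $v_Q$. A probe that meets $Q$ either has an edge in $Q$ incident to its own top, or contains the parent edge of $v_Q$. The second case occurs for at most one probe per block, by edge-disjointness. The first occurs for at most $M+1$ blocks per probe.

At a shared block, at least half of the incidences are therefore of the first kind. So there are at most $2(M+1)N$ incidences between probes and shared blocks. Discard the probes that meet more than $a$ shared blocks. At least $N/2$ remain.

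*Step 2: assign homes.* For each remaining probe, take an admissible gradient on which it exceeds $\delta$. Split this value into one contribution from each of its shared blocks and one from the union of its unshared blocks. Some contribution exceeds $\delta/(a+1)$. Call that block, or that union, the *home* of the probe.

*Step 3: separate different homes.* Activate each shared block independently with probability $1/(2a)$. Retain a probe if its home is unshared or active, and all its other shared blocks are inactive. Each probe is retained with probability at least

$$
\frac1{2a}\Big(1-\frac1{2a}\Big)^a\ge\frac1{4a}.
$$

Fix an outcome that retains at least $N/(8a)$ probes. A retained probe meets the home of another only if their homes coincide. We may therefore work in each home separately, using gradients that vanish outside it. An unshared home supplies one gradient for its one probe.

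*Step 4: work inside a shared home.* Let $Q$ be the home of $N_Q\ge1$ retained probes. Their restrictions to $Q$ are probes, each exceeding $\delta/(a+1)$ on some admissible gradient. Delete from $Q$ the edges removed in the first round of the scheme. They lie outside $T$, and the resulting graph $Q'$ has a scheme of type $(s_2,\dots,s_r)$. Induction gives

$$
k\ge N_Q\Big/\prod_{j\ge2}(C_1s_j)
$$

probes and gradients on $Q'$, at level $(a+1)^{-r}\delta$.

Each of these gradients extends uniquely to a gradient on $Q$, which may be inadmissible on the deleted edges. Its values on those edges lie in a space of dimension at most $Ms_1$. Form $\lfloor k/(Ms_1+1)\rfloor$ disjoint groups of $Ms_1+1$ gradients. In each group, some nontrivial linear combination vanishes on all deleted edges. Normalize it so that a coefficient of largest absolute value equals $1$, and keep the probe belonging to that coefficient.

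These combinations and probes have both required properties on $Q$. If $k\le Ms_1$, use instead a single probe and its gradient from Step 2, restricted to $Q$. In either case we obtain at least $k/(2(Ms_1+1))$ probes.

Scale all gradients down to the common level and sum the counts over the homes. Since $8a\cdot2(Ms_1+1)\le C_1s_1$, the claim follows. ∎

**Proof of Theorem 1(a).** Take $\delta=C^r\delta_n$, with $C$ as in Lemma 3. The tree kernel has at most $1+(M+1)N$ cells, and the design points in each cell form a $\delta$-flat set. At the design points, GC-LPR with this kernel equals cellwise polynomial least squares. Apply (3) with $D=M(1+(M+1)N)$, and bound $\min(D,n)$ by Lemmas 3 and 2. The upper bounds in (2) then follow from Lemma 1. ∎

### A.4 Proof of Theorem 2(a)

Put $\delta=2\delta_n$. A *bump* is an admissible family $(P_v)$ whose support $\{v:P_v\ne0\}$ is connected in $H$, and for which $|m(x)|>\delta$ at some design point $x$.

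Suppose that $N$ bumps have disjoint supports. Each edge meets at most two of the supports. Hence any combination with coefficients in $[-\frac12,\frac12]$ is admissible, and rescaling gives a $\delta_n$-system of size $N$.

Subdivision raises treewidth to at most $\max(w,2)$. Choose a rooted binary tree decomposition of $H$ with bags of size at most $w+2$. The bags that meet the support of a bump form a subtree. Among the bumps whose subtree contains no marked node, select one whose subtree has the deepest top, and mark that top. Repeat as long as possible.

A later subtree that met an earlier one would contain its marked top. So the $N$ selected bumps have disjoint supports. At the end, the support of every bump meets a marked bag.

Close the marked set under lowest common ancestors. There are now at most $2N$ marked nodes. Removing them leaves at most $4N+1$ components, each adjacent to at most two marked nodes. Form cells as follows:

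- Assign each vertex that lies in a marked bag to one such bag. The boundary $\partial$ of this cell is the bag.
- Assign every other vertex to the component containing its bags. The boundary $\partial$ of this cell is the union of the adjacent marked bags.

There are at most $6N+1$ cells, and $|\partial|\le2(w+2)$ for each.

Let $x$ be a design point in a cell, and let an admissible family vanish on the boundary of that cell. Then $|m(x)|\le\delta$. For a cell of the first kind, $m(x)=0$. For a cell of the second kind, every edge leaving the cell ends in $\partial$, so the component of the support containing $x$ avoids all marked bags. The restriction to this component is admissible, and it would be a bump if $|m(x)|>\delta$.

We finish with Smolyak's argument (see Bakhvalov, 1971). Give the span of the admissible families its Minkowski seminorm. On the subspace $\{P|_\partial=0\}$, the functional $P\mapsto m(x)$ has norm at most $\delta$. Extend it by the Hahn–Banach theorem and subtract the extension. The difference depends only on $P|_\partial$. Thus there is a linear functional $\phi_x$ on $\mathcal P^\partial$ with

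$$
|m(x)-\phi_x(P|_\partial)|\le\delta\quad\text{for every admissible }P.
$$

Use the $M|\partial|$ coordinates of $\phi_x$ as the regressors in the cell. The total dimension is at most $2M(w+2)(6N+1)$. Equation (3) and Lemma 2 complete the proof. ∎

### A.5 Hinged Networks

The lower bounds use charts of the form $\psi_0=(t,0,\dots,0)$. On each edge, prescribe a finite ordered list of intervals, called *hinges*. Each hinge has a *position* $\tau\in\mathbb R$ and a *capacity* $\ell>0$. The components of the rest of the network are *plates*, and one plate is the base.

On the plates, fix piecewise linear routes for $t$, without constant pieces. They take the value $\tau$ at the ends of each hinge and pass through any finitely many prescribed site values. A plate at the end of a pendant edge may be a single point.

A *state* assigns to each plate a polynomial in $t$ of degree at most $p$. It is zero on the base, and its jump across a hinge at $\tau$ has the form $\theta(t-\tau)^p$. We call $\theta$ the *angle* of the hinge. A state defines a function on the network by evaluation at $t(x)$ on plates and at $\tau$ on hinges.

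**Lemma 4 (Realization).** There is $C_0=C_0(p)$ such that, for any hinge data and any $\eta_0>0$, some Taylor model on $G$ has the following properties.

1. Every state with $|\theta|\le\ell$ at all hinges agrees on the plates with a member of $\mathcal F$.
2. Every member of $\mathcal F$ is uniformly within $\eta_0$ of a polynomial in $t$ of degree at most $p$ plus the function of a state with $|\theta|\le C_0\ell$ at all hinges.

Up to a common scale factor, each hinge has length $C_0\ell$ and the plates are arbitrarily short.

*Proof.* Choose a bounded function $\kappa$ with $\frac12\int_{-1}^1\kappa(u)u^j\,du=\mathbf 1\{j=0\}$ for $0\le j\le p$, and put $C_0=\sup|\kappa|$.

First let $t$ move at constant speed $1/\eta$, so that the plates have total length $O(\eta)$. Give a hinge length $C_0\ell$. Along it, let $t$ perform a whole number of oscillations $\tau\to\tau+\alpha\to\tau-\alpha\to\tau$, with $\alpha\le\eta$. Restricted to the first axis, admissibility reads

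$$
\dot P_x(t)=a(x)\,(t-t(x))^p,\qquad |a(x)|\le1 .
$$

Take $a=0$ on the plates, and $a(x)=\theta\,\kappa((t(x)-\tau)/\alpha)/(C_0\ell)$ on a hinge. The resulting jump is exactly $\theta(t-\tau)^p$. This proves the first property.

Conversely, take an admissible field and subtract its polynomial at a point of the base. Its coefficients are then bounded independently of $\eta$. It varies by $O(\eta)$ on each plate. Its jump across a hinge is within $O(\eta)$ of $\theta(t-\tau)^p$ for some $|\theta|\le C_0\ell$. Since $p\ge1$, the function $m$ varies by $O(\eta)$ on each hinge. As $\eta\to0$, every limit point of the plate polynomials is therefore a state with $|\theta|\le C_0\ell$. Compactness gives the second property for small $\eta$.

Finally, multiply the chart by $s=\eta^{1/(p+1)}$ and all lengths by $s^{-p}$. This preserves $\mathcal F$ and gives unit speed. ∎

For distinct $\tau_0,\dots,\tau_p$, Lagrange interpolation in the variable $a$ gives

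$$
(t-a)^p=\sum_{j=0}^p\Big(\prod_{i\ne j}\frac{a-\tau_i}{\tau_j-\tau_i}\Big)(t-\tau_j)^p. \tag{5}
$$

The powers $(t-\tau_j)^p$ thus form a basis. Apart from its capacities, an edge with $p+1$ distinct hinge positions places no constraint on its end plates, and those plates determine all its angles.

A *readout edge* with parameters $t^*,k>0$ has hinges at $\tau_0,-k,-2k,\dots,-pk$, in that order. It has a site at $t=t^*$ between the first two hinges. Put $\pi_k(a)=\prod_{j=1}^p(a+jk)$. Suppose that the initial plate carries $0$ and the final plate carries $(t-a)^p$. By (5), the value at the site is

$$
g\,\pi_k(a),\qquad g=(t^*-\tau_0)^p/\pi_k(\tau_0). \tag{6}
$$

As $\tau_0$ ranges over $(-k,t^*)$, the *gain* $g$ takes every positive value.

### A.6 Proof of Theorem 1(b), Theorem 1(c) and Proposition 1

**Lemma 5 (Forced interpolation).** Consider a hinged network whose states form a space of dimension at most $p+1$. Fix $J$ sites on its plates, with coordinates $t_1,\dots,t_J$. Let $\Phi\subset\mathbb R^J$ be the space of values at these sites of a state plus a polynomial of degree at most $p$. Suppose that for every $i$ and every polynomial $q$ allowed in (1), some $\phi\in\Phi$ satisfies

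$$
\phi_i=0,\qquad \phi_k\,q(t_k)>0\quad\text{whenever }k\ne i\text{ and }q(t_k)\ne0. \tag{7}
$$

Then for each $n\ge J$ there is a Taylor model with $R_n^*\le(2p+3)\sigma^2/n$ and $R_n^{\rm ker}\ge\sigma^2J/(8n)$.

*Proof.* Only the signs of the $q(t_k)$ matter in (7), so finitely many vectors $\phi$ suffice. Scale them so that their nonzero entries have absolute value at least $2\sigma\sqrt n$. Choose capacities large enough to admit them all, and apply Lemma 4 with $\eta_0^2=\sigma^2/n$. The bound on $R_n^*$ follows from (3).

Spread the observations evenly over the sites, with at most $2n/J$ at each. Consider a GC-LPR estimator with maximal risk at most $\sigma^2$, since otherwise there is nothing to prove. Its bias at each query is at most $\sigma\sqrt n$.

For a query at site $i$, let $\Lambda_k$ be the sum of the coefficients in (1) over the observations at site $k$. Then $\sum_k\Lambda_k=1$, because $\mathcal F$ contains all constants. Also, $\Lambda_k$ is a nonnegative multiple of $q(t_k)$. The bias on the vector in (7) is therefore $\sum_{k\ne i}|\Lambda_k||\phi_k|$, which forces $\sum_{k\ne i}|\Lambda_k|\le\frac12$. Hence $\Lambda_i\ge\frac12$, and the variance at every query is at least $\sigma^2J/(8n)$. ∎

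**Proof of Theorem 1(b).** Take a bond with $J=\beta$ edges. Put no hinges inside its two sides, so that each side lies in one plate. Let one of these plates be the base. Make the $k$th edge of the bond a readout edge leaving the base, with parameters $t^*=k$ and $k$, and with gain $k^{p+1}$.

A state is determined by the polynomial on the other side, which is arbitrary. The coefficients of $a\mapsto\pi_k(a)$ are positive multiples of $1,k,\dots,k^p$. By (6), $\Phi$ consists of the values at $1,\dots,J$ of all polynomials of degree at most $2p+1$. Since $p+2\le2p+1$, the choice $\phi_k=q(k)(k-i)^2$ satisfies (7).

That construction has distinct feature values at the sites. To treat fits of every degree, use instead $t^*=1$ on all edges, with gains $(1+k^2)^{-1/2}$. The vectors $u_k=(1,k)/\sqrt{1+k^2}$ are distinct unit vectors, and $\Phi$ contains every affine function of them. For any polynomial $q$,

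$$
\phi_k=q(1)\,\big(1-\langle u_i,u_k\rangle\big) \tag{8}
$$

satisfies (7). Lemma 5 applies to both constructions. ∎

**Proof of Theorem 1(c).** Start with one *active* edge carrying two hinges at distinct positive positions. In each of $k$ rounds, add a three-edge path parallel to every active edge. Its edges carry $2$, $2$ and $p-3$ hinges, at new distinct positive positions. The first two edges of the path replace the old edge as active. Finally, add a readout edge with $t^*=1$ parallel to each of the $2^k$ active edges.

Draw each addition in the outer face. The bounded faces form a binary tree with $k+1$ levels. A bond is a cycle in the planar dual, and such a cycle must pass through the outer face. Hence $\beta\le2k+2$.

States are parametrized by the two angles $\xi\in\mathbb R^2$ of the first edge. By (5), the angles of each active edge are obtained from those of its parent by a $2\times2$ Cauchy matrix with nonzero row and column factors. They are therefore an invertible linear function of $\xi$.

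By (6), a readout site with second parameter $k'$ has value $\langle v_0+g\,v(k'),\xi\rangle$, where $v_0$ comes from its initial plate. For distinct $a,a'>0$, the ratio $\pi_{k'}(a)/\pi_{k'}(a')$ is strictly monotone in $k'$. So $v(k')$ takes infinitely many directions.

Choose a circle centered at the origin that encloses all the vectors $v_0$. Select $k'$ and $g$ on each readout edge so that the $2^k$ vectors $v_0+g\,v(k')$ are distinct points of this circle. After normalizing its radius, (8) and Lemma 5 apply with $J=2^k$. ∎

**Proof of Proposition 1.** Let $n=2J$, and take a star with $J+1$ edges and the base at its center. For $j\le J$, edge $j$ ends with a hinge at position $j$, whose far endpoint is the site $x_j$. The last edge has $p+1$ hinges at distinct positions. They are followed by a plate with sites $x_1',\dots,x_J'$ at $t=1,\dots,J$. Observe each of these $2J$ sites once.

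The angles on the first $J$ edges do not affect the function of a state. Lemma 4 and (3) therefore give $R_n^*\le(2p+3)\sigma^2/n$.

For each sign pattern of a polynomial of degree at most $p$ on $1,\dots,J$, choose a representative whose nonzero values there have size at least $4\sigma\sqrt n$. Give the last edge enough capacity to carry each representative on its final plate. Then give the first $J$ hinges a common capacity so large that $\rho(x_i,x_j')<\rho(x_i,x_j)$ whenever $j\ne i$.

Suppose that the maximal risk is at most $\sigma^2$. For the query $x_i$, let $\Lambda_j$ and $\Lambda_j'$ be the coefficients in (1) at $x_j$ and $x_j'$. They sum to one. Testing on the representative with the signs of $q_{x_i}$ gives $\sum_j|\Lambda'_j|\le\frac14$.

The sites $x_j$ and $x_j'$ have equal features, and $K_1$ is nonincreasing. Hence $|\Lambda_j|\le|\Lambda_j'|$ for $j\ne i$, and so $\Lambda_i\ge\frac12$. The variance is at least $\sigma^2/4$ at half of the queries. ∎

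### A.7 Proof of Theorem 2(b) and (c)

**The graph $\Gamma_h$.** Let $h\ge2$ be a power of two. Take a rectangular grid with $h$ columns and $2h2^h$ rows of squares, with the base at its lower left corner. Put a hinge at position $0$ on each horizontal edge, and one at position $1$ on each vertical edge.

The polynomials $t^p$ and $(t-1)^p$ are linearly independent, so opposite sides of a square have equal angles. The polynomial at the grid vertex $(i,j)$ is therefore

$$
(\xi_1+\dots+\xi_i)\,t^p+(\zeta_1+\dots+\zeta_j)\,(t-1)^p .
$$

A diagonal of the square in column $i$ and row $j$ will carry $p$ hinges, at $c_1\in\{2,\frac23\}$ and $c_l=l+1$ for $2\le l\le p$. By (5) with nodes $1,c_1,\dots,c_p$, it imposes exactly the relation

$$
\zeta_j=-\xi_i\prod_{l=1}^p\frac{c_l}{c_l-1}=\mp(p+1)\xi_i .
$$

The choice of $c_1$ sets the sign.

Allocate $2h$ consecutive rows to each $s\in\{\pm1\}^h$, with one diagonal per row. In the first $h$ rows impose the increments $(p+1)s_i\xi_i$ for $i=1,\dots,h$. In the next $h$ rows impose their negatives. On the left of the grid, add an edge that bypasses the first $h$ of these rows. Give it a hinge at position $1$ with capacity $(p+1)\sigma$. Its angle is $(p+1)\langle s,\xi\rangle$.

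This defines a planar graph $\Gamma_h$. Use as bags two consecutive horizontal lines, together with the lower end of the current bypass. This shows that $\operatorname{tw}(\Gamma_h)\le2h+2$.

States are parametrized by $\xi\in\mathbb R^h$, and the bypass capacities say exactly that $\|\xi\|_1\le\sigma$. Make all other capacities large enough to admit these states. If $\xi$ is a coordinate vector, every partial sum $\zeta_1+\dots+\zeta_j$ lies in $\{0,\pm(p+1)\}$. Keep $t$ in $[0,p+1]$. The corresponding state functions $\phi_1,\dots,\phi_h$ are then bounded by $C$ on the whole network.

**The minimax risk.** Put $n=h$ and apply Lemma 4 with $\eta_0^2=\sigma^2/h$. For any design, use least squares over polynomials in $t$ of degree at most $p$ plus the set $\{\sum_i\xi_i\phi_i:\|\xi\|_1\le C_0\sigma\}$.

Let $\tilde\phi_i\in\mathbb R^n$ be the vector of design values of $\phi_i$, projected orthogonally to the polynomials. Then $|\tilde\phi_i|\le C\sqrt n$. Comparing the least squares criterion at the estimator and at the approximation from Lemma 4 bounds the risk by

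$$
\eta_0^2+\frac{(p+1)\sigma^2}{n}+\frac{4C_0\sigma}{n}\,\mathbb E\max_i|\langle\varepsilon,\tilde\phi_i\rangle|
\ \le\ C\sigma^2\sqrt{\frac{\log h}{h}} .
$$

**The linear risk.** For each row $s$ of a Hadamard matrix of order $h$, place one observation at $t=2$ on the plate at the upper end of the corresponding bypass. Its mean is $(p+1)\langle s,\xi\rangle$.

Let $\xi$ be uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_h\}$. The mean vector is then centered, with covariance $(p+1)^2\sigma^2I$. A linear estimator $AY$ has average risk at least

$$
\frac{\sigma^2}{n}\big(\|I-A\|_F^2+\|A\|_F^2\big)\ge\frac{\sigma^2}2 .
$$

Thus $R_n^{\rm lin}\ge c\sqrt{h/\log h}\,R_n^*$, which proves (c).

**General graphs.** Suppose that $\Gamma_h$ is a minor of $G$. Enlarge its connected branch sets until they cover $V(G)$, and put no hinges inside them. Give the edges that represent $\Gamma_h$ the hinges described above. Give every other edge between different branch sets hinges at $0,\dots,p$, with large capacities. By (5), these edges add no constraints and no free parameters, and the $\phi_i$ remain bounded by $C$. Both risk bounds therefore hold on $G$.

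Every simple planar graph on $v$ vertices is a minor of a square grid of side $O(v)$ (Robertson et al., 1994). Every graph of treewidth $w$ has a square grid minor of side at least $cw^{\gamma}$, for an absolute constant $\gamma>0$ (Chekuri and Chuzhoy, 2016). Since $\Gamma_h$ has at most $C^h$ vertices, for large $w$ we may take a power of two $h\ge c\log w$. This gives (b), because $\sqrt{h/\log h}\ge ch^{1/3}$. For bounded $w$, (b) follows from $R_n^{\rm lin}\ge R_n^*$. ∎
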